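# THE CAPACITY OF A REPEATED KEY: SHARP LIMITS FOR PHASE-ADDRESSED MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillatory Delta Networks rotate a matrix memory between writes, so that one key can address many values. A repeated key is known to fill all $d$ dimensions of the memory when its energy is divided equally among the oscillators. We determine the capacity of every key to leading order. If the heaviest oscillator holds a fraction $\eta_{\max}$ of the energy and $N_*=2/\eta_{\max}$, then the number of values that can be recalled with arbitrarily small error lies between $N_*-O(N_*^{1-1/220})$ and $N_*$. One generic spectrum attains this capacity for all keys, under both Hebbian and delta-rule writing. The proof constructs exactly orthogonal vectors with arbitrary common moduli, and shows that the permutohedron bound of quantum information theory is asymptotically tight. We also give an explicit key-dependent spectrum for a uniform clock. On a stream of any length, it recalls the latest $N\le N_*$ values with error $O(1/(N_*-N+1))$, and for equal energies the error is zero.

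## 1 INTRODUCTION

A linear-attention head keeps its associations in one matrix, and two associations interfere when their addresses overlap (Kohonen, 1972; Schlag et al., 2021). The extreme case is a repeated key, for which a full-strength delta write erases the previous value. Oscillatory Delta Networks (ODN; Anonymous, 2026) avoid this by rotating $m=d/2$ planes of the state between writes. Proposition 3 of that paper gives a spectrum and a clock under which one key produces $d$ orthonormal addresses, and its Proposition 4 rules out more than $d$.

That construction requires the key to have energy exactly $1/m$ in every plane. Rotation cannot move energy between planes, so no clock can bring another key into this form. For all other keys, the two propositions leave the capacity undetermined.

We show that a single number, the largest oscillator energy, decides it. The upper bound is a trace inequality. The main work is the lower bound, which requires about $N^2/2$ orthogonality equations to be solved using phases alone, for arbitrary energies and with $N$ close to the trace limit.

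This paper makes three contributions:

- **The capacity of every key.** The capacity of a repeated key is $(1-o(1))\,2/\eta_{\max}$ as $\eta_{\max}\to0$, uniformly in the dimension and the remaining energies. The spectrum need not depend on the key (Sections 4.1 and 4.2).
- **An explicit code for unbounded streams.** A spectrum placed at the quantiles of the energies comes within $O(1/\varepsilon)$ items of $2/\eta_{\max}$ at error $\varepsilon$, with a uniform clock. The earlier capacity theorem is a special case (Section 4.3).
- **Arbitrary key sequences.** For $N$ unrelated keys with energies at most $\bar\eta\le1/N$, the best clock leaves worst-case Hebbian error of order $(N\bar\eta)^2$ (Section 4.4).

## 2 Related Work

**Capacity of matrix memories.** Guo et al. (2026) prove that Hebbian attention with freely chosen unit keys has exact capacity $d$, and superlinear capacity under weaker retrieval criteria. Hu et al. (2026) bound the number of delta writes retrievable with margin $\gamma$ by $4d/\gamma^2$. White et al. (2004) study sequence memory under orthogonal recurrences. Our question differs in that the addresses are confined to the rotations of a given key. We take the model and its error identities from Anonymous (2026).

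**Orthogonal vectors with common moduli.** Korzekwa et al. (2019) ask how many orthogonal quantum states in $\mathbb C^m$ can share a probability vector $\eta$. Their permutohedron bound is $n\le1/\eta_{\max}$. They show that this condition is sufficient for $n=2$ and $n=m$, and insufficient for $n=m-1$ when $m>2$ is even. They also show that a solution for merged probabilities lifts to the original ones, and that $m-1$ states exist near the uniform vector when $m$ is prime. Our upper bound is the real version of theirs. Proposition 5 shows that their bound is attained up to a factor $1-o(1)$ for every $\eta$, by pure states. We know of no earlier result of this kind.

**Deformations of Fourier matrices.** We linearize the orthogonality equations as in the theory of the defect (Tadej & Życzkowski, 2008), which Banica et al. (2017) apply to truncated Fourier matrices. We combine solutions by the product construction of Diţă (2004). The new step absorbs a weight that is far from all the others, which a small perturbation of equal weights does not reach.

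## 3 Phase-Addressed Memory

### 3.1 From Transported Writes to Addresses

We work in the setting of Anonymous (2026, Appendix E.1), with unit retention and unit write strength. Identify $\mathbb R^d$ with $\mathbb C^m$, so that the real inner product is the real part of the Hermitian one. Let $\omega_1,\dots,\omega_m>0$ be the spectrum. Up to a rotation common to all writes, a unit key $k_i$ written at internal time $H_i$ has address

$$x_i=\big(k_{i,r}\,e^{-\mathbf i\omega_rH_i}\big)_{r=1}^m,\qquad H_1\le H_2\le\cdots. \tag{1}$$

Regard the addresses as real row vectors. Starting from $S_0=0$, the two write rules are

$$S_i=S_{i-1}+x_i^\top v_i\quad\text{(Hebbian)},\qquad S_i=S_{i-1}+x_i^\top(v_i-x_iS_{i-1})\quad\text{(delta)}.$$

The values are independent of the addresses and satisfy $\mathbb E\langle v_i,v_j\rangle=\delta_{ij}$. After $N$ writes, item $i$ has error $\epsilon_i=\mathbb E\|x_iS_N-v_i\|_2^2$, and $\mathcal E_N=\max_i\epsilon_i$.

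### 3.2 Energy Profiles and Capacity

The *profile* of a unit key $u$ is the probability vector $\eta_r=|u_r|^2$. Put $\eta_{\max}=\max_r\eta_r$ and $N_*=2/\eta_{\max}$. When every write uses $u$, define

$$\operatorname{cap}(u)=\max\Big\{N:\ \inf_{\omega,H}\mathcal E_N=0\Big\}.$$

A spectrum is *generic* if its frequencies are linearly independent over $\mathbb Q$. Independent log-uniform frequencies are generic with probability one.

## 4 Unequal Energies and the Capacity of a Key

This section describes the results. Formal statements and complete proofs are in Appendix A.

### 4.1 The Heaviest Oscillator Limits Capacity

Under either write rule, $\operatorname{cap}(u)$ is the largest number of orthonormal vectors with the profile of $u$ (Proposition 1). An orthonormal family puts total energy at most two in any plane, so $\operatorname{cap}(u)\le N_*$. Since $N_*<d$ for every non-uniform profile, equal energies are necessary for capacity $d$.

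### 4.2 Every Key Approaches Its Limit

Our main result (Proposition 6) is that there is no other obstruction at leading order. For an absolute constant $C$, every even $d$, and every unit key $u$,

$$\boxed{\;N_*-C\,N_*^{\,1-1/220}\ \le\ \operatorname{cap}(u)\ \le\ N_*.\;} \tag{2}$$

Any fixed generic spectrum attains $\operatorname{cap}(u)$ with a suitable causal clock. The keys may also change from write to write, provided that they share a profile.

Thus a key has capacity $(1-o(1))d$ exactly when $\eta_{\max}=(1+o(1))/m$. For a uniformly random unit key, the energies are normalized independent exponential variables, so $\eta_{\max}=(1+o(1))\log m/m$ in probability. Its capacity is therefore $(1+o(1))\,d/\log d$.

The proof starts from a Fourier matrix and deletes a small fraction of its rows, so that the remaining row indices contain no long arithmetic progression. The linearized orthogonality equations then have a well-conditioned solution. We use it to orthogonalize a group of nearly equal energies together with one exceptional energy. Finally, we partition an arbitrary profile into such groups.

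### 4.3 A Matched Spectrum Needs Only a Uniform Clock

Equation 2 is asymptotic, and its clock may take very long steps. A second construction is explicit in every dimension. Order the energies decreasingly and, for any $\tau>0$, set

$$\omega_r=\frac{\pi}{\tau}\Big(\eta_1+\dots+\eta_{r-1}+\frac{\eta_r}{2}\Big),\qquad H_i=i\tau. \tag{3}$$

For every integer $N\le N_*$ and after any number of delta writes, each of the latest $N$ values has error

$$\epsilon_i\le\frac{4}{\pi^2\,(N_*-N+\tfrac12)} \tag{4}$$

(Proposition 7). For example, $N\le N_*-8$ gives error below $0.05$. With equal energies, Equation 3 becomes the odd-harmonic spectrum of Anonymous (2026), and the error is zero at $N=d$.

### 4.4 Different Profiles Leave Quadratic Interference

The common profile cannot be dropped from Equation 2. Four keys with arbitrarily small energies can interfere under every clock. Still, for any $N$ keys with energies at most $\bar\eta$, a clock can reduce the error to $O((N\bar\eta)^2)$. For Hebbian writing and $4\le N\le1/\bar\eta$, no better bound holds uniformly in the dimension (Proposition 8).

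## 5 Conclusion

To leading order, the capacity of a repeated key is twice the reciprocal of its largest oscillator energy. Three questions remain. We have not optimized Equation 2, whose lower bound says nothing at practical head sizes, and we do not know whether its loss can be made constant. We give no bound on the clock steps that a generic spectrum needs. Finally, the upper bound concerns vanishing error, and a fixed positive tolerance may allow more than $N_*$ items.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

## A Proofs for Unequal Energies and the Capacity of a Key

All implied constants are absolute. Besides Brouwer's fixed-point theorem and Bertrand's postulate, we use three classical results.

- **Kronecker's theorem.** For a generic spectrum and any $H_0$, the set $\{(e^{-\mathbf i\omega_rH})_r:H>H_0\}$ is dense in the $m$-torus.
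- **Hypercontractivity** (Weissler, 1980, in tensorized form). Let $z_k$ be independent and uniform on the unit circle. Every polynomial $f$ of total degree at most four in the $z_k,\bar z_k$ satisfies $\|f\|_{L^t}\le(t-1)^2\|f\|_{L^2}$ for $t\ge2$.
- **Prime gaps** (Ingham, 1937). For all large $y$, the interval $[y-y^{2/3},y]$ contains a prime.

### A.1 Error Identities and Reduction to Orthogonality

Stack the addresses in $X$ and the values in $V$. Write $G=XX^\top=\mathrm{Id}+\Lambda+\Lambda^\top$, with $\Lambda$ strictly lower triangular. Hebbian writing gives $XS_N-V=(G-\mathrm{Id})V$. For the delta rule, the stacked residuals $Y$ satisfy $(\mathrm{Id}+\Lambda)Y=V$ and $S_N=X^\top Y$, so

$$XS_N-V=\Lambda^\top(\mathrm{Id}+\Lambda)^{-1}V.$$

In both cases $\epsilon_i$ is the squared norm of row $i$ of the matrix multiplying $V$. Hence $\mathcal E_N$ is continuous in $G$ and vanishes exactly when $G=\mathrm{Id}$.

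For a real row vector $y$, we have $y(\mathrm{Id}+\Lambda)y^\top=\frac12(\|y\|^2+yGy^\top)\ge\frac12\|y\|^2$. So $(\mathrm{Id}+\Lambda)^{-1}$ has operator norm at most two, and for any number of writes

$$\epsilon_i^{\rm Hebb}=\sum_{j\ne i}G_{ij}^2,\qquad \epsilon_i^{\rm delta}\le4\sum_{j>i}G_{ij}^2. \tag{5}$$

**Proposition 1** (capacity as orthogonality)**.** *Under either rule, $\operatorname{cap}(u)$ is the largest number $N$ of orthonormal vectors in $\mathbb R^d$ with the profile of $u$, and $N\le N_*$. For every generic spectrum and every sequence of keys with this profile, a causal clock makes $\mathcal E_N$ arbitrarily small. Under the delta rule, it does the same for the latest $N$ items throughout an infinite stream.*

*Proof.* Addresses have the profile of their keys, and the vectors with a given profile form a compact set. Thus $\inf\mathcal E_N=0$ yields $N$ orthonormal vectors with that profile. Bessel's inequality, applied to the two coordinate vectors of plane $r$, gives $N\eta_r\le2$.

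Conversely, let $y_0,\dots,y_{N-1}$ be such vectors and let $\varepsilon>0$. On seeing $k_i$, use Kronecker's theorem to choose $H_i>H_{i-1}$ with $\|x_i-y_{i\bmod N}\|\le\varepsilon$. Then $|G_{ij}|\le2\varepsilon$ for $0<|i-j|<N$. By Equation 5, all the errors in question are at most $16N\varepsilon^2$. □

We construct the vectors over $\mathbb C$. A finite list $w$ of nonnegative weights *carries $n$* if some matrix $Z$ with $n$ rows and entries of modulus one satisfies

$$\sum_rw_rZ_{ir}\overline{Z_{jr}}=0\qquad(i\ne j).$$

This property is preserved by scaling $w$ and by decreasing $n$. The *mass* of a list is its sum.

**Product rule.** Suppose that a list is partitioned into groups, each carrying $b$, and that the list of group masses carries $n$. Then the whole list carries $bn$. Indeed, let $Z^{(g)}$ and $Z'$ be the respective matrices, and put $Z_{(a,i),r}=Z^{(g)}_{ar}Z'_{ig}$ for $r$ in group $g$. Rows with different $a$ are orthogonal within each group. Rows with equal $a$ and different $i$ are orthogonal by the choice of $Z'$. The case $b=1$ shows that we may merge weights.

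### A.2 Correcting a Truncated Fourier Matrix

From now on $q$ is a sufficiently large prime. Let $\Gamma$ be $\mathbb Z_q$, $\mathbb Z_p$ or $\mathbb Z_p\times\mathbb Z_q$, with $p>q$ prime. Let $\chi_\ell$, $\ell\in\Gamma$, be its standard characters, and put

$$\widehat f(\ell)=|\Gamma|^{-1}\sum_rf(r)\chi_\ell(r),\qquad\text{so that}\qquad f=\sum_\ell\widehat f(\ell)\bar\chi_\ell,\quad \widehat{fg}=\widehat f*\widehat g.$$

Call $I\subset\Gamma$ *$q$-free* if it contains no progression $i,i+\ell,\dots,i+(q-1)\ell$ with $\ell\ne0$. Fix such a set. We consider families $\theta=(\theta_i)_{i\in I}$ of real functions on $\Gamma$, and Hermitian $I\times I$ matrices $T$ with zero diagonal. Give them the Wiener-type norms

$$\|\theta\|=\sum_\ell\max_i|\widehat\theta_i(\ell)|,\qquad \|T\|=\sum_{\ell\neq0}\max_{i-j=\ell}|T_{ij}|,$$

where an empty maximum is zero. At $\theta=0$, the normalized Gram matrix of the rows $\chi_ie^{\mathbf i\theta_i}$ has derivative

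$$(A\theta)_{ij}=\mathbf i\big(\widehat\theta_i(i-j)-\widehat\theta_j(i-j)\big).$$

**A right inverse.** For $i\in I$ and $\ell\ne0$, let $[a_-,a_+]$ be the maximal integer interval containing $0$ on which $i+a\ell\in I$. It has fewer than $q$ elements. Set $\sigma(i,\ell,a)=1$ for $a_-\le a<0$ and $\sigma(i,\ell,a)=-1$ for $0\le a<a_+$. In all other cases, including $\ell=0$, set $\sigma=0$. Define

$$\widehat{(BT)}_i(\ell)=\frac1{2\mathbf i}\sum_{|a|<q}\sigma(i,\ell,a)\,T_{i+(a+1)\ell,\ i+a\ell}, \tag{6}$$

omitting the terms with $\sigma=0$.

Replacing $\ell$ by $-\ell$ reverses the progression, which conjugates each entry of $T$ in the sum and flips its sign. The whole expression is therefore conjugated, so $(BT)_i$ is real. Passing from $j$ to $i=j+\ell$ changes only the coefficient of $T_{ij}$, from $-1$ to $1$. Hence

$$ABT=T,\qquad\|BT\|\le q\|T\|.$$

**Proposition 2** (exact correction)**.** *Let $B'$ be a real-linear right inverse of $A$ with norm at most $\beta$, where $\beta\ge1$. Let $E$ be Hermitian with zero diagonal and let $\gamma:\Gamma\to\mathbb R$. If*

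$$\|E\|+2\sqrt{|\Gamma|}\,\|\gamma\|_\infty\le\frac1{16\beta^2},$$

*then some $\theta$ in the range of $B'$ satisfies*

$$\frac1{|\Gamma|}\sum_r(1+\gamma(r))\,\chi_{i-j}(r)\,e^{\mathbf i(\theta_i(r)-\theta_j(r))}+E_{ij}=0\qquad(i\ne j). \tag{7}$$

*Proof.* Give families $(f_{ij})$ of complex functions on $\Gamma$ the norm $\sum_\ell\max_{i,j}|\widehat f_{ij}(\ell)|$. By the convolution formula, it is submultiplicative for the product $(f_{ij}g_{ij})$. It also dominates the norm of the matrix $(\widehat f_{ij}(i-j))_{i\ne j}$.

Write the left side of Equation 7 as $A\theta+Q(\theta)+\Psi(\theta)+E$. Here $\Psi$ is the part containing $\gamma$, and $Q$ collects the remaining terms of order at least two in $\theta$. The remaining term of order zero vanishes because $i\neq j$. With zero diagonals, $Q$ and $\Psi$ are Hermitian and continuous in $\theta$.

Let $\|\theta\|\le\rho=1/(8\beta)$. The family $(\theta_i-\theta_j)$ has norm at most $2\rho\le1/4$. The exponential series gives

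$$\|Q(\theta)\|\le e^{2\rho}-1-2\rho\le4\rho^2=\frac1{16\beta^2},\qquad \|\Psi(\theta)\|\le e^{2\rho}\sum_\ell|\widehat\gamma(\ell)|\le2\sqrt{|\Gamma|}\,\|\gamma\|_\infty,$$

where the last step uses Cauchy–Schwarz and Parseval. Thus $\theta\mapsto-B'(E+Q(\theta)+\Psi(\theta))$ maps the closed ball of radius $\rho$ into itself. Brouwer's theorem gives a fixed point, and applying $A$ to it gives Equation 7. □

**Nearly equal weights.** Take $\Gamma=\mathbb Z_q$, $I=\Gamma\setminus\{0\}$, $B'=B$, $\beta=q$ and $E=0$. Proposition 2 shows that $q$ positive weights carry $q-1$ if their largest-to-smallest ratio is at most $1+q^{-3}$. Sums over groups of equal size obey the same ratio bound. Induction with the product rule gives

$$q^k\text{ positive weights with ratio at most }1+q^{-3}\text{ carry }(q-1)^k. \tag{8}$$

### A.3 Absorbing an Exceptional Weight

An extra column of weight $s$ adds $sz_i\bar z_j$ to the unnormalized Gram matrix. For $s$ of order one, this is too large for Proposition 2. We first cancel it approximately, by keeping the second-order term.

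**Proposition 3** (approximate absorption)**.** *Let $p\ge q^{30}$ be prime and let $I_0\subset\mathbb Z_p$ be $q$-free, of size $b\ge2$. Suppose $0\le s\le2$ and $sb\le p$. Then there are numbers $F_{ir}$ and $z_i$ of modulus one, for $i\in I_0$ and $r\in\mathbb Z_p$, with*

$$\sum_rF_{ir}\overline{F_{jr}}+s\,z_i\bar z_j=O(q^3p^{-1/4})\qquad(i\ne j).$$

*Proof.* Put $\kappa=(b-2)/p$ and $t=-s/(1+\sqrt{1-\kappa s})$. Then $|t|\le2$ and $2t+\kappa t^2=-s$. Draw $(z_k)_{k\in\mathbb Z_p}$ independently and uniformly from the unit circle. Define

$$T_{ij}=\frac{2t}{p}z_i\bar z_j\quad(i\ne j),\qquad\theta=BT,\qquad F_{ir}=\chi_i(r)e^{\mathbf i\theta_i(r)}.$$

By Equation 6,

$$\widehat\theta_i(\ell)=\frac{t}{\mathbf ip}\sum_{|a|<q}\sigma(i,\ell,a)\,z_{i+(a+1)\ell}\,\bar z_{i+a\ell}. \tag{9}$$

**A moment bound.** Let $M(\ell)$ be a product of at most four factors $z_{\alpha(\ell)}$ or $\bar z_{\alpha(\ell)}$, where each $\alpha$ is an affine map of $\mathbb Z_p$. Cancel conjugate factors whose maps are identical. Call $M$ *moving* if a nonconstant map $\alpha$ survives. We claim that for moving $M$ and deterministic coefficients $|c_\ell|\le1$,

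$$\Big\|\sum_\ell c_\ell M(\ell)\Big\|_{L^{30}}=O(\sqrt p). \tag{10}$$

Distinct affine maps agree at no more than one point. Outside at most six values of $\ell$, the variable $z_{\alpha(\ell)}$ therefore has nonzero exponent in $M(\ell)$. Each monomial involves at most four variables and $\alpha$ is injective, so each monomial equals $M(\ell)$ for at most ten values of $\ell$. Distinct monomials are orthonormal, so the squared $L^2$ norm is at most $10p$. Hypercontractivity gives Equation 10.

For each $a$, the product in Equation 9 is moving, because its two maps have different slopes. Fourier inversion gives

$$\|\theta_i(r)\|_{L^{30}}=O(qp^{-1/2}). \tag{11}$$

**The quadratic term.** Fix $i\ne j$ and let $h=i-j$. For $(x,y)\in\{(i,j),(i,i),(j,j)\}$,

$$\widehat{\theta_x\theta_y}(h)=-\frac{t^2}{p^2}\sum_{a,a'}\sum_\ell\sigma(x,\ell,a)\,\sigma(y,h-\ell,a')\;z_{x+(a+1)\ell}\,\bar z_{x+a\ell}\,z_{y+(a'+1)(h-\ell)}\,\bar z_{y+a'(h-\ell)}.$$

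We find all products that are not moving. The first two maps have different slopes, as do the last two. So a product without cancellation is moving, and only factors 1 and 4, or factors 2 and 3, can cancel. Evaluating at $\ell=0$ shows that these cancellations require $x-y=a'h$ and $x-y=(a'+1)h$, respectively. They cannot both occur.

- If factors 1 and 4 cancel and the other maps are constant, then $a=0$, $a'=-1$ and $x-y=-h$. This is impossible, since $x-y\in\{0,h\}$ and $p$ is odd.
- If factors 2 and 3 cancel and the other maps are constant, then $a=-1$, $a'=0$ and $(x,y)=(i,j)$. The product is $z_i\bar z_j$. Its coefficient $\sigma(i,\ell,-1)\sigma(j,h-\ell,0)$ is $-1$ when $i-\ell\in I_0\setminus\{i,j\}$, and zero otherwise.

The second case contributes $t^2(b-2)p^{-2}z_i\bar z_j$. There are $O(q^2)$ other sums over $\ell$, all moving. By Equation 10,

$$-\tfrac12\widehat{(\theta_i-\theta_j)^2}(h)=\frac{\kappa t^2}{p}z_i\bar z_j+R_{ij},\qquad\|R_{ij}\|_{L^{30}}=O(q^2p^{-3/2}). \tag{12}$$

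**Choosing $z$.** Equations 11 and 12 concern at most $2p^2$ random variables. By Markov's inequality, each exceeds $p^{1/12}$ times its stated norm bound with probability at most $p^{-5/2}$. So for some $z$, all $\theta_i(r)$ are $O(qp^{-5/12})$ and all $R_{ij}$ are $O(q^2p^{-17/12})$. Taylor's formula and $A\theta=T$ now give

$$\sum_rF_{ir}\overline{F_{jr}}=(2t+\kappa t^2)z_i\bar z_j+O(q^2p^{-5/12})+O(p\cdot q^3p^{-5/4}).$$

Since $2t+\kappa t^2=-s$, the claim follows. □

To remove the remaining error, we insert this approximate solution into a larger Fourier matrix and adjust only the other columns.

**Proposition 4** (exact absorption)**.** *Let $p\in[q^{30},q^{33}]$ be prime and let $w\in[\frac12,1]$. Consider a list of mass $\mu$ that consists of $pq$ weights in $[w,w+q^{-40}]$ and one further weight in $[0,1]$. It carries every positive integer $n\le(1-5q^{-1/2})\mu$.*

*Proof.* Divide all weights by $w$. Index the first $pq$ by $\Gamma=\mathbb Z_p\times\mathbb Z_q$ and write them as $1+\gamma(r)$, with $\|\gamma\|_\infty\le2q^{-40}$. The last weight becomes $s\le1/w\le2$.

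**The rows.** Delete each element of $\mathbb Z_p$ independently with probability $q^{-1/2}$. Then delete one element from each surviving $q$-term progression. The expected number of deletions is at most $pq^{-1/2}+p^2e^{-\sqrt q}\le2pq^{-1/2}$. Passing to a subset, we obtain a $q$-free set $I_0$ of size

$$b=\lfloor(1-2q^{-1/2})pw\rfloor.$$

Then $sb\le p$, so Proposition 3 supplies $F$ and $z$.

Let $\nu=\lceil\sqrt q\rceil$ and $D=\{0,1,\dots,\nu-1\}\cup\{0,\nu,\dots,(\nu-1)\nu\}\subset\mathbb Z_q$. Then $|D|\le2\sqrt q+1$ and $D+D=\mathbb Z_q$. Put $I_1=\mathbb Z_q\setminus D$. For $i_1\in I_1$, writing $2i_1$ as a sum of two elements of $D$ gives $h(i_1)\ne0$ with $i_1\pm h(i_1)\in D$.

The set $I=I_0\times I_1$ is $q$-free. Indeed, a $q$-term progression whose second coordinate varies meets $\mathbb Z_p\times D$, and any other progression in $I$ projects to one in $I_0$.

**A right inverse that fixes the columns $r_1=0$.** With $\varphi=BT$, define

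$$(B'T)_i(r_0,r_1)=\varphi_i(r_0,r_1)-\varphi_i(r_0,0)\cos\big(2\pi h(i_1)r_1/q\big).$$

This vanishes when $r_1=0$. The subtracted function has Fourier coefficient $\frac12\sum_{\ell'}\widehat\varphi_i(\ell_0,\ell')$ at $(\ell_0,\pm h(i_1))$, and zero elsewhere. The subtracted family thus has norm at most $q\|\varphi\|/2$. It lies in the kernel of $A$, because $A$ uses the coefficient of row $i$ at $\ell$ only when $i+\ell$ or $i-\ell$ belongs to $I$. Hence $B'$ is a right inverse of $A$ with norm at most $(1+q/2)q\le q^2$.

**The correction.** Let $E_{ii}=0$, and for distinct $i,j\in I$ put

$$pq\,E_{ij}=\sum_{r_0}(1+\gamma(r_0,0))\big(F_{i_0r_0}\overline{F_{j_0r_0}}-\chi_{i_0-j_0}(r_0)\big)+s\,z_{i_0}\bar z_{j_0}.$$

If $i_0=j_0$, the right side equals $s$. Otherwise it is $O(q^3p^{-1/4}+pq^{-40})$ by Proposition 3. Fewer than $q$ differences $i-j$ are of the first kind, and fewer than $pq$ are of the second. Therefore

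$$\|E\|\le2/p+O(q^3p^{-1/4}+pq^{-40})=O(q^{-9/2}).$$

Also $\sqrt{pq}\,\|\gamma\|_\infty\le2q^{-23}$. For large $q$, Proposition 2 applies with $\beta=q^2$. It gives a solution $\theta$ of Equation 7 that vanishes when $r_1=0$.

Give row $i$ of $Z$ the entry $\chi_i(r)e^{\mathbf i\theta_i(r)}$ in each column with $r_1\ne0$, the entry $F_{i_0r_0}$ in column $(r_0,0)$, and the entry $z_{i_0}$ in the extra column. The weighted inner product of distinct rows $i,j$ is $pq$ times the left side of Equation 7, so it is zero. Finally, $\mu\le pqw+2$, so

$$|I|\ge b(q-2\sqrt q-1)\ge\big(1-4q^{-1/2}-O(q^{-1})\big)pqw\ge(1-5q^{-1/2})\mu.\qquad\square$$

### A.4 Arbitrary Profiles and the Capacity Limit

**Proposition 5** (the permutohedron bound is asymptotically tight)**.** *Every list of weights in $[0,1]$ with mass $W\ge1$ carries some $n\ge W-O(W^{1-1/220})$.*

*Proof.* We may assume that $W$ is large. Choose a prime $q\in[\frac12W^{1/110},W^{1/110}]$, so that $q^{110}\le W\le q^{111}$. Choose the integer $k$ for which

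$$\mu=(W-q^{75})/q^k\in[q^{32},q^{33}).$$

Then $77\le k\le79$. Put $g=q^{24}$.

Merge pairs of weights that are at most $1/2$ until at most one such weight remains. Sort the others into at most $q^{40}$ bins, each contained in an interval $[w,w+q^{-40}]$ with $w\in[\frac12,1]$.

We form $q^k$ disjoint groups in turn, keeping the total mass of the first $j$ groups in $[j\mu-g,j\mu]$. Suppose that $j-1<q^k$ groups have been formed. The unused mass is at least $q^{75}$, so some bin, with left endpoint $w$, has at least $q^{34}$ unused weights. Let $x\in[\mu,\mu+g]$ be $j\mu$ minus the mass used so far, and let $p$ be the largest prime not exceeding

$$y=\frac{x-1}{qw}\in[\tfrac12q^{31},\,3q^{32}].$$

The prime gap bound gives $y-p\le q^{22}$, and so $p\in[q^{30},q^{33}]$. Take $pq$ unused weights from the bin as group $j$. Its mass lies in

$$[pqw,\,pqw+1]\subset[x-1-q^{23},\,x]\subset[x-g,\,x],$$

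which continues the induction.

At the end, the unused mass is at most $q^{75}+g$. Hence at most $2(q^{75}+g)+1\le q^k$ weights remain. Give each to a different group, and give a zero weight to every other group. Each group now has the form required by Proposition 4 and has mass in $[\mu-g,\mu+g+1]$. So each carries $\lfloor(1-5q^{-1/2})(\mu-g)\rfloor$.

The group masses have ratio $1+O(q^{-8})\le1+q^{-3}$. By Equation 8 and the product rule, the original list carries

$$\lfloor(1-5q^{-1/2})(\mu-g)\rfloor\,(q-1)^k=\big(1-O(q^{-1/2})\big)W=W-O(W^{1-1/220}).\qquad\square$$

**Proposition 6** (the capacity of every key)**.** *There is an absolute constant $C$ such that, in every even dimension and under both write rules, every unit key satisfies*

$$N_*-CN_*^{1-1/220}\le\operatorname{cap}(u)\le N_*.$$

*The capacity is unchanged if the spectrum is fixed to any generic one.*

*Proof.* Apply Proposition 5 to the weights $\eta_r/\eta_{\max}$, whose mass is $N_*/2$. It gives a matrix $Z$ with $n\ge N_*/2-O(N_*^{1-1/220})$ rows, for which the vectors $y_i=(\sqrt{\eta_r}Z_{ir})_r$ are orthonormal in $\mathbb C^m$. The $2n$ vectors $y_i,\mathbf iy_i$ are orthonormal in $\mathbb R^d$ and have profile $\eta$. Proposition 1 gives all the claims. □

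### A.5 The Kernel of a Matched Spectrum

The next proof uses summation by parts, as in the decay estimate for rotary embeddings (Su et al., 2021).

**Proposition 7** (uniform clock, unbounded stream)**.** *Let every write use $u$, with the spectrum and clock of Equation 3, and let $1\le N\le N_*$. After any number of delta writes, the latest $N$ items satisfy Equation 4. After $N$ Hebbian writes, $\mathcal E_N$ is at most half that bound. If all nonzero energies are equal, these errors are zero.*

*Proof.* Let $\eta_1\ge\dots\ge\eta_{m'}>0$ be the nonzero energies and let $P_r=\eta_1+\dots+\eta_r$. Two addresses at lag $\ell$ have overlap

$$C_u(\ell\tau)=\sum_{r\le m'}\eta_r\cos\big(\pi\ell(P_{r-1}+P_r)/2\big).$$

Fix an integer $0<\ell<N_*$ and put $f_r=(\pi\ell\eta_r/2)/\sin(\pi\ell\eta_r/2)$. Since $x/\sin x$ increases on $(0,\pi)$, we have $f_1\ge\dots\ge f_{m'}\ge1$. The sine-difference formula and $\sin(\pi\ell P_0)=\sin(\pi\ell P_{m'})=0$ give

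$$\pi\ell\,C_u(\ell\tau)=\sum_{r\le m'}f_r\big(\sin\pi\ell P_r-\sin\pi\ell P_{r-1}\big)=\sum_{r<m'}(f_r-f_{r+1})\sin\pi\ell P_r.$$

This vanishes when the nonzero energies are equal. In general its modulus is at most $f_1-1$. The inequality $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, taken at $x=\ell/N_*$, gives $f_1-1\le\ell/(N_*-\ell)$. Hence $|C_u(\ell\tau)|\le1/(\pi(N_*-\ell))$, and

$$\sum_{\ell=1}^{N-1}C_u(\ell\tau)^2\le\frac1{\pi^2}\sum_{j\ge1}\frac1{(N_*-N+j)^2}\le\frac1{\pi^2(N_*-N+\frac12)}.$$

By Equation 5, the Hebbian errors are at most twice the left side, and the delta errors are at most four times it. □

### A.6 Keys with Different Profiles

The upper bound below is a second-order rank argument of the kind used for low-rank semidefinite programs (Burer & Monteiro, 2003). The lower bound is the trace argument of Welch (1974).

**Proposition 8** (quadratic interference)**.** *Let $k_1,\dots,k_N$ be unit keys whose oscillator energies are all at most $\bar\eta$. For every generic spectrum,*

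$$\inf_H\mathcal E_N^{\rm Hebb}\le(N-1)^2\bar\eta^2,\qquad\inf_H\mathcal E_N^{\rm delta}\le4(N-1)^2\bar\eta^2.$$

*Conversely, if $4\le N\le1/\bar\eta$ and $d$ is large enough, some such keys have $\mathcal E_N^{\rm Hebb}\ge\lfloor N/4\rfloor^2\bar\eta^2$ for every spectrum and clock.*

*Proof.* Rotate each plane of each key independently so as to minimize $\sum_{i\ne j}G_{ij}^2$, and call the resulting vectors $x_i$. Fix $i$. As a function of further rotations $\phi_r$ of $x_i$, the vector $y=(G_{ij})_{j\ne i}$ equals $\sum_ra_r(\phi_r)$, where

$$a_r(\phi)=\big(\operatorname{Re}(e^{\mathbf i\phi}x_{i,r}\overline{x_{j,r}})\big)_{j\ne i},\qquad a_r''=-a_r.$$

At $\phi=0$, let $\lambda_r=\langle y,a_r\rangle$ and let $D$ have columns $a_r'$. The Hessian of $\frac12\|y\|^2$ is $D^\top D-\operatorname{diag}(\lambda_r)$, and it is positive semidefinite by minimality.

At most $N-1$ of the $\lambda_r$ are positive. Otherwise $D$, which has $N-1$ rows, would annihilate a nonzero vector supported on those indices, and the Hessian would be negative on it. The diagonal of the Hessian gives $\lambda_r\le\|a_r'\|^2\le(N-1)\bar\eta^2$. Hence

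$$\sum_{j\ne i}G_{ij}^2=\|y\|^2=\sum_r\lambda_r\le(N-1)^2\bar\eta^2.$$

By Kronecker's theorem a clock approximates these addresses, and Equation 5 gives the upper bounds.

For the converse, let $h=\lfloor N/4\rfloor$. Give every key energy $\bar\eta$ in each of $h$ common planes. Spread its remaining energy, at most $\bar\eta$ per plane, over planes that no other key uses. Off the diagonal, $G$ agrees with the Gram matrix $K$ of the common parts, which has rank at most $2h\le N/2$ and diagonal entries $h\bar\eta$. Thus

$$\sum_{i\ne j}G_{ij}^2\ge\frac{(\operatorname{tr}K)^2}{N/2}-Nh^2\bar\eta^2=Nh^2\bar\eta^2,$$

and some item has Hebbian error at least $h^2\bar\eta^2$. □
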